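# Plateaus in the Minimax Slope Rate of Long Panels with Nonlinear Factor Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maschmann and Westerlund (2025) estimate a panel slope at rate $(NT)^{-1/2}$ when $m$ latent factors enter through unknown unit-specific functions, under conditions that include $T/N\to0$. We ask what any estimator can achieve when $T$ is large. The functions have Hölder smoothness $\lambda>1$, and their average satisfies a uniform rank condition. Factors and errors are sub-Gaussian and mixing, and errors are independent across units. If $\lambda>3m/2$, then for every integer $k\ge1$ there is an explicit interval of values of $\log T/\log N$ on which the minimax risk is $N^{-\lambda(1+2k/m)}$, up to logarithms. The rate therefore has infinitely many plateaus, on which polynomially more time periods bring no polynomial gain. For $T=N^\rho$ with $\rho\ge1$, the exponent of $1/N$ stays within a constant of $\sqrt{\lambda\rho/m}$, whereas the parametric exponent is $(1+\rho)/2$. The obstruction is Gaussian. With serially independent errors and uniformly non-Gaussian regressor errors, the rate $(NT)^{-1/2}$ is attainable whenever $N$ and $T$ are polynomially related.

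**JEL Classification:** C13; C14; C33.

## 1. Introduction

Suppose that an outcome $y_{i,t}\in\mathbb R$ and regressors $x_{i,t}\in\mathbb R^d$ are recorded for $N$ units over $T$ periods, and that

$$
y_{i,t}=x_{i,t}'\beta+g_i(f_t)+\varepsilon_{i,t},\qquad x_{i,t}=G_i(f_t)+v_{i,t}. \tag{1.1}
$$

The factors $f_t\in\mathbb R^m$ are latent, the functions $g_i$ and $G_i$ are unknown, and $\varepsilon_{i,t}$ and $v_{i,t}$ are independent idiosyncratic errors. Maschmann and Westerlund (2025), henceforth MW, estimate $\beta$ by projecting out a sieve in the cross-sectional averages. This extends the common correlated effects (CCE) approach of Pesaran (2006). Their limit theorem needs $T/N\to0$, and their conditions for splines need Hölder smoothness $\lambda>5m/2$.

An upper limit on $T$ looks like something a better estimator should remove. With linear factors it can be removed: given suitable rank conditions, Kaddoura (2026) obtains standard inference even with $N$ fixed. We show that with nonlinear factors it cannot, at any finite smoothness, and we describe what replaces the parametric rate. Let

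$$
e_k\equiv\lambda\left(1+\frac{2k}{m}\right),\qquad k=1,2,\dots
$$

Our results hold under Assumptions 1–3, which impose sub-Gaussian tails, mixing, smoothness $\lambda>1$ and a uniform rank condition.

Our main result is that the minimax risk is $N^{-e_k}$, up to logarithms, whenever

$$
2k(e_k+2)+m\ \le\ \frac{\log T}{\log N}\ \le\ (2k+2)(e_k-1). \tag{1.2}
$$

All these intervals have positive length if $\lambda>3m/2$, and hence at the smoothness levels MW require for splines. The lower bound uses independent Gaussian factors and errors. The upper bound allows unknown, unit-specific error distributions and serial dependence. Between the intervals we determine the exponent up to an additive constant, which shows that it grows like the square root of $\log T/\log N$.

Our second result identifies the source of the difficulty. Suppose that the errors are serially independent and that the regressor errors stay a fixed distance from normality. The parametric rate is then attainable for every polynomial relation between $N$ and $T$, however small $\lambda/m$ is.

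The related panel literature has two strands. The first gives sufficient conditions for estimation under smooth two-way heterogeneity (Freeman and Weidner, 2023; Beyhum and Mugnier, 2025; Freeman and Kristensen, 2026; Chen and Freeman, 2026). There, units differ through a finite-dimensional effect, whereas in (1.1) each has its own function. The second gives lower bounds and robust procedures for linear models with possibly weak factors (Zhu, 2019; Armstrong et al., 2022). We know of no minimax rate for (1.1) in either.

Our methods are closer to work on mixtures. Lindsay (1989) recovers a noise variance from the singularity of a moment matrix. Wu and Yang (2020) and Bui (2026) obtain rates for finite Gaussian mixtures with unknown variance, and we use the standard moment comparison found in the former. Diakonikolas and Kane (2020) learn latent variable models through nearly vanishing polynomials. Here the mixing distribution lies on a smooth surface and has no fixed number of components. Exact exponents require a construction and a dimension count that agree at every polynomial degree.

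The use of higher cumulants in the second result goes back to Geary (1942). Mackey et al. (2018) and Jin et al. (2025) show that non-Gaussian noise permits higher-order robustness in partially linear models with observed controls. We adapt that idea to latent controls and $N$ different error distributions.

Section 2 explains the rates and defines the estimator. Section 3 states the assumptions and results, and Section 4 concludes. Appendix A proves the main results, and Appendix B proves the auxiliary lemmas.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\ell$ for the largest integer strictly below $\lambda$. Unless stated otherwise, $C$ and $N_0$ depend only on $d$, $m$, $\lambda$ and the constant $A$ of Section 3. In particular, they do not depend on $k$. The value of $C$ may differ between occurrences.

## 2. Motivation and Estimation Procedure

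With $z_{i,t}\equiv(y_{i,t},x_{i,t}')'$, the model reads

$$
z_{i,t}=\mathcal G_i(f_t)+u_{i,t},
$$

where $\mathcal G_i\equiv(g_i+\beta'G_i,\ G_i')'$ and $u_{i,t}\equiv(\varepsilon_{i,t}+\beta'v_{i,t},\ v_{i,t}')'$. The slope is a function of $\Sigma_i\equiv\mathbb E(u_{i,t}u_{i,t}')$. The task is thus to separate idiosyncratic variation from small oscillations of $\mathcal G_i$.

The following heuristic explains the exponents. Cross-sectional averages locate $f_t$ to within $N^{-1/2}$. Inside a region of that size, the roughly $N^k$ products of the observations on $k$ distinct units can distinguish about $N^k$ subregions, each of width $N^{-1/2-k/m}$. Oscillations on a finer scale have variance of order $N^{-e_k}$ at most, and to these products they can look like noise.

Resolving a variance $\delta$ with products of degree $k$ requires their second moments to accuracy about $\delta^k$. This takes about $\delta^{-2k}$ periods. Degree $k$ is therefore exhausted near $T=N^{2ke_k}$, while degree $k+1$ does not help until $T$ is near $N^{(2k+2)e_k}$. The gap is a plateau.

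The estimator follows this reasoning. It uses the class $\mathcal P_N$ of data generating processes defined in Section 3.

**Step 1 (Locating the factors).** Let $n\equiv\lfloor N/(2A^2\sqrt{m(d+1)})\rfloor$ and $\widehat f_t\equiv(N-n)^{-1}\sum_{i>n}z_{i,t}$. Partition $\mathbb R^{d+1}$ into a grid of cubes $J$ of side $N^{-1/2}$.

**Step 2 (Local moments).** Let $\Phi_t$ stack the Kronecker products $\bigotimes_{i\in S}(1,z_{i,t}')'$ over all $S\subseteq\{1,\dots,n\}$ with $|S|\le k$. Compute

$$
\widehat M_J\equiv\frac1T\sum_{t=1}^T1\{\widehat f_t\in J\}\,\Phi_t\Phi_t'.
$$

Write $M_J(P)$ for its expectation under $P$, and put $\|M\|^2\equiv\sum_J\|M_J\|^2$.

**Step 3 (Estimation of $\beta$).** Choose $\widehat P\in\mathcal P_N$ that minimizes $\|\widehat M-M(P)\|$ to within $T^{-1/2}$. Let $\widehat\beta_k$ be the slope of $\widehat P$.

The choice can be made measurably by searching a countable subset of $\mathcal P_N$ whose moments are dense. Step 3 serves to establish what is statistically attainable. We do not claim that it is computationally practical.

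## 3. Assumptions and Asymptotic Results

Fix $d\ge1$, $1\le m\le d+1$, $\lambda>1$ and $A\ge2$.

**Assumption 1 (Errors and factors).**

(a) The $2N+1$ processes $\{f_t\}$, $\{\varepsilon_{i,t}\}$ and $\{v_{i,t}\}$ are strictly stationary and mutually independent. For each, the maximal correlation between the past and the future at lag $j\ge1$ is at most $Aj^{-4}$.

(b) Each $w\in\{f_t,\varepsilon_{i,t},v_{i,t}\}$ has mean zero and satisfies $\mathbb E\exp(s'w)\le\exp(A\|s\|^2)$ for all $s$.

(c) $\|\beta\|\le A$, and the eigenvalues of each $\Sigma_{v,i}\equiv\mathbb E(v_{i,t}v_{i,t}')$ are at least $1/A$.

**Assumption 2 (Function class).** Each coordinate of each $\mathcal G_i$ is at most $A$ in absolute value at the origin. Its partial derivatives of orders $1,\dots,\ell$ are bounded by $A$ on $\mathbb R^m$, and those of order $\ell$ are $(\lambda-\ell)$-Hölder with constant $A$.

**Assumption 3 (Rank condition).** The average $\overline{\mathcal G}\equiv N^{-1}\sum_i\mathcal G_i$ satisfies $\|\overline{\mathcal G}(f)-\overline{\mathcal G}(f^*)\|\ge\|f-f^*\|/A$ for all $f$ and $f^*$.

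Relative to MW, we strengthen the conditions on tails, mixing and growth. We also require every $\Sigma_{v,i}$ to be nondegenerate and make injectivity quantitative. Factors may be unbounded, and linear functions are allowed.

Let $\mathcal P_N$ collect the processes that satisfy Assumptions 1–3, and define the minimax risk

$$
\mathcal R(N,T)\equiv\inf_{\widehat\beta}\ \sup_{P\in\mathcal P_N}\mathbb E_P\|\widehat\beta-\beta\|.
$$

**Theorem 1.** *For $T\ge N\ge N_0$ and every $k\ge1$,*

$$
\mathcal R(N,T)\ge(2k)^{-Ck}\min\left\{(\log T)^{-\lambda}N^{-e_k},\ N^{-1}T^{-1/(2k+2)}\right\}.
$$

The proof compares two processes whose factors and errors are Gaussian and independent over time. As usual in minimax arguments, they change with $N$ and $T$. Both satisfy MW's Assumptions 1–3, 4(a), 4(b), 4(d) and 5, which are the conditions that do not involve a sieve. The bound therefore applies to their model too.

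Take $k=1$ and $T=N^\rho$ with $\rho>2e_1$. Then $\max\{e_1,1+\rho/4\}<(1+\rho)/2$, so no estimator has risk of order $(NT)^{-1/2}$ uniformly. Some upper limit on $T$ is thus necessary at every finite smoothness.

**Theorem 2.** *For $T\ge N\ge N_0$ and $1\le k\le\sqrt N$,*

$$
\sup_{P\in\mathcal P_N}\mathbb E_P\|\widehat\beta_k-\beta\|\le(2k)^{Ck}(\log T)^{\lambda}N^{-e_k}+Ck^2N^2\left(\frac{N^m}{T}\right)^{1/(2k)}.
$$

The terms in $N^{-e_k}$ match, which gives the main result.

**Corollary 1 (Plateaus).** *Fix $k\ge1$. There is a constant $C_k$ such that, for all large $N$ and all $T$ satisfying (1.2),*

$$
C_k^{-1}(\log N)^{-\lambda}N^{-e_k}\le\mathcal R(N,T)\le C_k(\log N)^{\lambda}N^{-e_k}.
$$

*If $\lambda>3m/2$, the interval in (1.2) has positive length for every $k$.*

For example, let $m=1$ and $\lambda=3$. Up to logarithms, the risk is $N^{-9}$ for $N^{23}\le T\le N^{32}$, and it is $N^{-15}$ for $N^{69}\le T\le N^{84}$.

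**Corollary 2 (Growth of the exponent).** *If $N\to\infty$, $T\ge N$ and $\log\log T=o(\log N)$, then*

$$
-\log\mathcal R(N,T)=(1+o(1))\sqrt{\frac{\lambda}{m}\log N\,\log T}+O(\log N).
$$

*The constant in the last term depends only on $d$, $m$, $\lambda$ and $A$.*

**Remark 1.** We do not claim that the endpoints in (1.2) are sharp, and we do not obtain the exact exponent between plateaus. The plateaus occur in extremely long panels, so they describe the information in the model rather than typical sample sizes.

The lower bound hides oscillations of $\mathcal G_i$ in Gaussian noise. The next condition prevents this.

**Assumption 4 (Non-Gaussian regressor errors).** The errors are independent over time. There is a $c_0>0$ such that, for every $i$ and every unit vector $b$, the Kolmogorov distance between the law of $b'v_{i,t}$ and $\mathcal N(0,b'\Sigma_{v,i}b)$ is at least $c_0$.

**Theorem 3.** *Fix $c_0>0$ and $\bar\rho\ge1$. There is an estimator $\widetilde\beta$ such that, for all large $N$, all $N^{1/\bar\rho}\le T\le N^{\bar\rho}$ and every $P$ satisfying Assumptions 1–4,*

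$$
\mathbb E_P\|\widetilde\beta-\beta\|\le C(NT)^{-1/2}.
$$

*Here $C$ also depends on $c_0$ and $\bar\rho$.*

The estimator differences periods with similar averages and pools unbiased estimates of products of high-order cumulants. It is defined in Appendix A.4. The only smoothness it uses is Lipschitz continuity.

## 4. Concluding Remarks

Over the class defined by Assumptions 1–3, the parametric rate of MW cannot be extended to arbitrarily long panels. Further accuracy requires cross-sectional products of higher degree, and for $\lambda>3m/2$ each degree is exhausted well before the next becomes usable. Under Assumption 4, by contrast, the parametric rate holds for all polynomially related $N$ and $T$. The exact exponent between the plateaus remains open.

## Appendix A. Proofs of Main Results

### A.1. Proof of Theorem 1

We use two lemmas. The first is a variant of the $B_k$ sets of Bose and Chowla (1962).

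**Lemma A1.** *There are $kN$ vectors $\omega_j\in\mathbb Z^m$ with $\|\omega_j\|\le C(6k^2N)^{k/m}$ such that $\sum_jc_j\omega_j\ne0$ for all integers $c_j$ with $0<\sum_j|c_j|\le2k+1$.*

**Lemma A2.** *There are $\eta\in[(2k)^{-Ck},1]$ and $t_l,t_l^*\in(0,k+1)$, $l=1,\dots,k$, such that $\sum_lt_l=\sum_lt_l^*+\eta$ and $\sum_lt_l^j=\sum_l(t_l^*)^j$ for $2\le j\le k$.*

*The two processes.* Relabel the vectors of Lemma A1 as $\omega_{i,l}$, with $i\le N$ and $l\le k$. Put $L\equiv\sqrt{(N+1)\log T}$, $\Omega\equiv2\pi L\max\|\omega_{i,l}\|$ and

$$
a^2\equiv\min\left\{\frac{1}{64k^4\Omega^{2\lambda}},\ \frac{T^{-1/(2k+2)}}{700k^4N}\right\},\qquad\delta\equiv\eta a^2.
$$

Define

$$
\psi_i(\theta)\equiv a\sum_{l=1}^k\sqrt{2t_l}\,\sin(2\pi\omega_{i,l}'\theta),
$$

and define $\psi_i^*$ in the same way from the $t_l^*$. Let $\Lambda$ be the first $m$ columns of $I_{d+1}$, and let $\iota\equiv(1,1,0,\dots,0)'\in\mathbb R^{d+1}$. Periods are independent, $f_t\sim\mathcal N(0,I_m)$, and

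$$
\begin{aligned}
P:&\quad\mathcal G_i(f)=\Lambda f+\psi_i(Lf)\,\iota, &u_{i,t}&\sim\mathcal N(0,I_{d+1}),\\
P^*:&\quad\mathcal G_i(f)=\Lambda f+\psi^*_i(Lf)\,\iota, &u_{i,t}&\sim\mathcal N(0,I_{d+1}+\delta\iota\iota').
\end{aligned}
$$

Regress the first coordinate of $u_{i,t}$ on the others. This gives (1.1) with independent $\varepsilon_{i,t}$ and $v_{i,t}$, and with slopes $\beta=0$ and $\beta^*=(\delta/(1+\delta),0,\dots,0)'$. Assumption 1 holds.

The derivatives of order $j$ of $\psi_i(L\,\cdot)$ and $\psi_i^*(L\,\cdot)$ are at most $2k^2a\Omega^j$. Those of order $\ell$ have Hölder constant at most $4k^2a\Omega^\lambda\le1/2$. The nonlinear part of each $\mathcal G_i$ is $1/2$-Lipschitz. Assumptions 2 and 3 follow.

*Decoupling.* One period of stacked data can be written as $Y+W$ under $P$ and as $Y+W^*$ under $P^*$, where

$$
Y\equiv1_N\otimes\Lambda f+U,\qquad W\equiv\psi(\theta)\otimes\iota,\qquad W^*\equiv(\psi^*(\theta)+\sqrt\delta\,\zeta)\otimes\iota.
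$$

Here $f$, $U$ and $\zeta$ are independent standard normal vectors, and $\theta\equiv Lf\bmod1$.

Given $Y$, the vector $Lf$ is normal with covariance $(\log T)I_m$. The conditional density of $\theta$ on $[0,1)^m$ thus has Fourier coefficients of modulus $T^{-2\pi^2\|j\|^2}$, $j\in\mathbb Z^m$. It differs from one by at most $CT^{-2}$.

Replace $\theta$ in each period by an independent uniform vector. This changes each law of the full sample by at most $C/T$ in total variation. The term $1_N\otimes\Lambda f$ is now independent of the rest and has the same law under both processes. It therefore suffices to compare $U+W$ with $U+W^*$.

*Matching moments.* Expand the sines in complex exponentials. By Lemma A1, their joint moments up to order $2k+1$ are those of sines with independent uniform phases.

With independent phases, the $\psi_i$ are independent and symmetric. Their variance is $a^2\sum_lt_l$, and their cumulant of order $2j$ is $a^{2j}\sum_lt_l^j$ times a number depending only on $j$. By Lemma A2, $\psi_i^*+\sqrt\delta\,\zeta_i$ has the same cumulants through order $2k+1$. Hence

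$$
\mathbb EW^{\otimes j}=\mathbb E(W^*)^{\otimes j},\qquad j\le2k+1. \tag{A.1}
$$

*Comparing the laws.* Let $q$, $q^*$ and $\phi$ be the densities of $U+W$, $U+W^*$ and $U$. Put $s\equiv70k^4Na^2\le T^{-1/(2k+2)}/10$. For $j\ge2$, both $\|W\|$ and $\|W^*\|$ have $L^j$ norm at most $5k^2a\sqrt{Nj}$.

Use the identity $\int\phi(x-w)\phi(x-\tilde w)/\phi(x)\,dx=\exp(w'\tilde w)$, together with (A.1) and $j!\ge(j/e)^j$. This gives

$$
\int\frac{(q-q^*)^2}{\phi}=\sum_{j\ge2k+2}\frac{\|\mathbb EW^{\otimes j}-\mathbb E(W^*)^{\otimes j}\|^2}{j!}\le4\sum_{j\ge2k+2}s^j.
$$

The same moment bounds justify the termwise expansion.

Since $\mathbb EW=0$, Jensen's inequality gives $q\ge\phi\exp(-\mathbb E\|W\|^2/2)\ge\phi/2$. Thus $\chi^2(q^*,q)\le10^{-3}/T$, and the Kullback–Leibler divergence for $T$ periods is at most $10^{-3}$. By Pinsker's inequality and the decoupling bound, the original sample laws are within $1/2$ in total variation when $N_0$ is large.

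For any estimator, the two risks therefore sum to at least $\|\beta^*\|/2\ge\delta/4$. Hence $\mathcal R(N,T)\ge\delta/8$. The theorem follows because $\Omega^{2\lambda}\le(2k)^{Ck}(\log T)^\lambda N^{e_k}$. ∎

### A.2. Proof of Theorem 2

Let $\mathcal V_s$ be the span of the monomials $\prod_{i\in S}\xi_i$, $|S|\le s$, in $D$ variables. Put $K_s\equiv\dim\mathcal V_s$. For $p\in\mathcal V_k$, let $|p|$ be the Euclidean norm of its coefficients.

The next lemma says that some polynomial is much smaller than its gradient on any smooth piece of surface. The dimension count is in the spirit of Rao (1947) and Bombieri and Pila (1989). What the exact exponent requires is that the bound contain no additional power of $D$.

**Lemma A3.** *Let $1\le k\le D/2$ and $K_k\ge2(k\ell+1)^m$. Let $\nu$ be a finite measure on a cube $B\subset\mathbb R^m$ of side $r$. Let the coordinates of $\gamma:\mathbb R^m\to\mathbb R^D$ have derivatives of order $\ell$ that are $(\lambda-\ell)$-Hölder with constant $A\sqrt{d+1}$. Suppose that $\|p\|_\nu\equiv(\int p(\gamma)^2d\nu)^{1/2}$ is a norm on $\mathcal V_k$, and that*

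$$
\|h'\nabla p\|_\nu\le\Theta\|h\|\,\|p\|_\nu\qquad\text{for all }h\in\mathbb R^D,\ p\in\mathcal V_k.
$$

*Then $\Theta^{-2}\le Ck(kr)^{2\lambda}K_k^{-2\lambda/m}$.*

Write $\widehat f_t=\mathcal H(f_t)+\bar u_t$, where $\mathcal H$ and $\bar u_t$ average over $i>n$. Each $\mathcal G_i$ is $A\sqrt{m(d+1)}$-Lipschitz. Assumption 3 and the choice of $n$ thus give

$$
\|f-f^*\|/(2A)\le\|\mathcal H(f)-\mathcal H(f^*)\|\le C\|f-f^*\|. \tag{A.2}
$$

We first show that any $P,P^*\in\mathcal P_N$, with $\tau\equiv\|M(P)-M(P^*)\|$, satisfy

$$
\|\beta-\beta^*\|\le(2k)^{Ck}(\log T)^\lambda N^{-e_k}+CkN\left[N^{m/2}\left(\tau+\frac{(kN)^k}{T}\right)\right]^{1/k}. \tag{A.3}
$$

Stars mark objects that belong to $P^*$.

*From slopes to variances.* Put $\delta\equiv\|\beta-\beta^*\|/(2A^2)\le1$, and assume $\delta>0$. We have

$$
(0,I_d)(\Sigma_i^*-\Sigma_i)(1,-\beta')'=\Sigma^*_{v,i}(\beta^*-\beta).
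$$

Each $\Sigma_i^*-\Sigma_i$ therefore has an eigenvalue of modulus at least $\delta$. Among the first $n$ units, at least $D\equiv\lceil n/2\rceil$ of these eigenvalues share a sign. Relabel the units and, if necessary, exchange $P$ and $P^*$. There are then unit vectors $b_i$ with

$$
\delta_i\equiv b_i'(\Sigma_i^*-\Sigma_i)b_i\ge\delta,\qquad i\le D.
$$

Put $\xi_i\equiv b_i'z_{i,t}$, $\gamma_i\equiv b_i'\mathcal G_i$, $\gamma_i^*\equiv b_i'\mathcal G_i^*$ and $\sigma_i^2\equiv b_i'\Sigma_ib_i\le C$.

*Choosing a cube.* Under $P^*$, the event $\{\|f_t\|\le C,\ \|\bar u_t\|\le CN^{-1/2}\}$ has probability at least $1/2$. By (A.2), on this event $\widehat f_t$ lies in one of $CN^{m/2}$ grid cubes. Hence some cube $J$ satisfies

$$
P^*(\widehat f_t\in J,\ \|f_t\|\le C)\ge N^{-m/2}/C. \tag{A.4}
$$

Let $\nu(\cdot)\equiv P(f_t\in\cdot,\ \widehat f_t\in J)$, and define $\nu^*$ likewise.

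*Two quadratic forms.* For $p\in\mathcal V_k$, expand $p(\xi)^2$, replace every $\xi_i^2$ by $\xi_i^2-\sigma_i^2$, and multiply by $1\{\widehat f_t\in J\}$. Given $f_t$, the indicator and the $\xi_i$ are mutually independent. No $\xi_i$ appears to a power above two. The expectations of this statistic under $P$ and $P^*$ are therefore

$$
Q(p)=\int p(\gamma)^2\,d\nu,\qquad Q^*(p)=\sum_{|S|\le k}\Big(\prod_{i\in S}\delta_i\Big)\int(\partial_Sp)(\gamma^*)^2\,d\nu^*,
$$

where $\partial_S\equiv\prod_{i\in S}\partial/\partial\xi_i$. To verify the second formula, note that conditional expectation under $P^*$ replaces $\xi_i$ by $\gamma_i^*$ and $\xi_i^2-\sigma_i^2$ by $(\gamma_i^*)^2+\delta_i$. The result is the mean of $p(\gamma^*+\zeta)^2$ over independent centered $\zeta_i$ with variances $\delta_i$. Taylor expansion in $\zeta$ gives the formula.

In the monomial basis, entry $(S,S')$ of either form is the expectation of

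$$
1\{\widehat f_t\in J\}\prod_{i\in S\triangle S'}\xi_i\prod_{i\in S\cap S'}(\xi_i^2-\sigma_i^2).
$$

This is a linear functional, of norm at most $C^k$, of block $(S,S')$ of $M_J$. Consequently,

$$
|Q(p)-Q^*(p)|\le C^k\tau|p|^2. \tag{A.5}
$$

*Properties of $Q^*$.* Each set $S$ arises $|S|\le k$ times in $\sum_i\delta_iQ^*(\partial_ip)$, so this sum is at most $kQ^*(p)$. The triangle and Cauchy–Schwarz inequalities give

$$
Q^*(h'\nabla p)\le(k/\delta)\|h\|^2Q^*(p). \tag{A.6}
$$

The same count gives $|h'\nabla p|\le\sqrt k\|h\|\,|p|$. Taylor's formula then yields $|p|\le(1+\sqrt k\|h\|)^k\,|p(h+\cdot)|$.

Now $|p(h+\cdot)|^2=\sum_S(\partial_Sp)(h)^2$, and $\|\gamma^*(f)\|\le C\sqrt N$ when $\|f\|\le C$. By (A.4),

$$
Q^*(p)\ge N^{-m/2}\left(\frac{\delta}{CkN}\right)^k|p|^2. \tag{A.7}
$$

*Localizing $Q$.* Sub-Gaussianity gives $P(\|\bar u_t\|>C\sqrt{\log T/N})\le1/T$. By (A.2), there is a cube $B$ of side $r=C\sqrt{\log T/N}$ such that $P(\widehat f_t\in J\mid f_t)\le1/T$ when $f_t\notin B$. Put $Q_0(p)\equiv\int_Bp(\gamma)^2d\nu$. Since $p(\gamma)^2\le|p|^2(1+\|\gamma\|^2)^k$,

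$$
0\le Q(p)-Q_0(p)\le T^{-1}(CkN)^k|p|^2. \tag{A.8}
$$

*Proof of (A.3).* By (A.5), (A.7) and (A.8), either $\|\beta-\beta^*\|$ is bounded by the second term of (A.3), or $Q^*/2\le Q_0\le3Q^*/2$ on $\mathcal V_k$.

In the latter case, (A.6) shows that the restriction of $\nu$ to $B$ satisfies the norm conditions of Lemma A3 with $\Theta^2=3k/\delta$. The size conditions hold for $N\ge N_0$, because $D\ge N/C$, $k\le\sqrt N$ and $K_k\ge(D/k)^k$. Therefore

$$
\delta\le Ck^{2+2\lambda}\left(\frac{\log T}{N}\right)^\lambda\left(\frac{D}{k}\right)^{-2k\lambda/m}\le(2k)^{Ck}(\log T)^\lambda N^{-e_k}.
$$

This proves (A.3).

*Sampling error.* The maximal correlation coefficient of a collection of independent processes is the largest of their individual coefficients. This is the Csáki–Fischer theorem (see Bradley, 2005, Section 5). Applying it to each entry of $\widehat M$, and using sub-Gaussian moment bounds, we obtain

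$$
\mathbb E\|\widehat M-M(P)\|^2\le\frac CT\,\mathbb E\|\Phi_t\|^4\le\frac CT\,\mathbb E\Big(1+n+\sum_{i\le n}\|z_{i,t}\|^2\Big)^{2k}\le\frac{(CkN)^{2k}}{T}.
$$

Step 3 gives $\|M(\widehat P)-M(P)\|\le2\|\widehat M-M(P)\|+T^{-1/2}$. Apply (A.3) with $P^*=\widehat P$ and take expectations. Concavity of $x^{1/k}$ completes the proof. ∎

### A.3. Proofs of Corollaries 1 and 2

The left inequality in (1.2) gives $N^2(N^m/T)^{1/(2k)}\le N^{-e_k}$. The right inequality gives $N^{-1}T^{-1/(2k+2)}\ge N^{-e_k}$. The bounds in Corollary 1 follow from Theorems 1 and 2. The interval has length $2\lambda-m-2+k(4\lambda/m-6)$, which is positive if $\lambda>3m/2$.

For Corollary 2, put $\rho\equiv\log T/\log N$, $s\equiv\sqrt{\lambda\rho/m}$ and $k\equiv\lceil ms/(2\lambda)\rceil$. Each of $e_k$, $\rho/(2k)$ and $\rho/(2k+2)$ is within $C$ of $s$. Moreover, $\log(2k)=o(\log N)$, so $k\le\sqrt N$ eventually. The two theorems give

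$$
|\log\mathcal R(N,T)+s\log N|\le C\{\log N+k\log(2k)+\log\log T\}.
$$

The last two terms are $o(s\log N)$. ∎

### A.4. Proof of Theorem 3

Constants may now depend on $c_0$ and $\bar\rho$. Put $h\equiv\min(N,T)^{-1/(2d+2)}$ and $r\equiv\lceil(d+1)(1+\bar\rho)\rceil$, so that $h^r\le(NT)^{-1/2}$.

**Lemma A4.** *There are $R\ge r$ and $c>0$, depending only on $r$, $A$ and $c_0$, such that under Assumptions 1 and 4,*

$$
\sum_{j=r}^R\operatorname{cum}_j\{b'(v_{i,1}-v_{i,2})\}^2\ge c
$$

*for all $i$ and all unit vectors $b$.*

*The estimator.* Take a law $\mu$ of a vector $z=(y,x')'$. Let $\kappa_j(\mu)$ be the $d^{j-1}\times(d+1)$ matrix of joint cumulants $\operatorname{cum}(x_{l_1},\dots,x_{l_{j-1}},z_l)$, with columns indexed by $l$. Define

$$
\Xi(\mu)\equiv\sum_{j=r}^R\kappa_j(\mu)'\kappa_j(\mu).
$$

Its entries are linear combinations of products of at most $2R$ moments. It is therefore the mean of a symmetric polynomial kernel in $2R$ independent draws from $\mu$.

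Partition $\mathbb R^{d+1}$ into cubes of side $h$. Pair off, in time order, the periods whose $\widehat f_t$ lie in the same cube, leaving at most one per cube. For $i\le n$, let $\widehat\Xi_i$ be the U-statistic with the above kernel, computed from the within-pair differences of $z_{i,t}$. Put $\widehat\Xi\equiv n^{-1}\sum_{i\le n}\widehat\Xi_i$, and let $\widetilde\beta$ minimize $\|\widehat\Xi(1,-b')'\|$ over $\|b\|\le A$. If there are fewer than $2R$ pairs, set $\widetilde\beta=0$.

*Reduction.* Let $\mu_i$ be the law of $u_{i,1}-u_{i,2}$, and put $\Xi\equiv n^{-1}\sum_{i\le n}\Xi(\mu_i)$. Independence of $\varepsilon_{i,t}$ and $v_{i,t}$ gives $\Xi(1,-\beta')'=0$. By Lemma A4, the lower right $d\times d$ block of $\Xi$ is at least $cI_d$. Hence

$$
c\|\widetilde\beta-\beta\|\le\|\Xi(1,-\widetilde\beta')'\|\le C\|\widehat\Xi-\Xi\|. \tag{A.9}
$$

*The pairs.* With probability at least $1-1/(NT)$,

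$$
\max_t\{\|f_t\|+\sqrt N\|\bar u_t\|\}\le C\sqrt{\log NT}.
$$

On this event, for large $N$, at most $T/2$ cubes are occupied, so there are $T_0\ge T/4$ pairs. By (A.2), paired factors differ by at most $Ch$.

Condition on the factors and on the units $i>n$, on this event. The differences for unit $i\le n$ are $a_{i,s}+\tilde u_{i,s}$, $s\le T_0$. Here the $a_{i,s}$ are fixed, $\|a_{i,s}\|\le Ch$, and the $\tilde u_{i,s}\sim\mu_i$ are independent over $i$ and $s$.

*Variance.* Each difference enters a fraction $2R/T_0$ of the terms of $\widehat\Xi_i$, and each term has bounded second moment. The Efron–Stein inequality bounds the conditional variance of each entry by $C/T$. Independence across $i$ gives the bound $C/(NT)$ for $\widehat\Xi$.

*Bias.* We use a version of the pairing formula of Tukey (1950). The conditional mean of $\widehat\Xi_i$ is a symmetric function $F(a_{i,1},\dots,a_{i,T_0})$. Suppose its arguments were drawn independently from a finitely supported law $\alpha$. Cumulants add under convolution, so its expectation would be

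$$
\Xi(\mu_i)+\sum_{j=r}^R\{\kappa_j(\alpha)'\kappa_j(\mu_i)+\kappa_j(\mu_i)'\kappa_j(\alpha)+\kappa_j(\alpha)'\kappa_j(\alpha)\}.
$$

The sum is also the expectation of a U-statistic $F_0$ in the same arguments. Its kernel is a polynomial with bounded coefficients and no terms of degree below $r$.

A symmetric function with mean zero under every such $\alpha$ is zero (Halmos, 1946). Indeed, put masses $\alpha_1,\dots,\alpha_{T_0}$ on the given arguments, and read off the coefficient of $\alpha_1\cdots\alpha_{T_0}$ in the resulting homogeneous polynomial. Thus $F=\Xi(\mu_i)+F_0$, and the conditional bias is at most $Ch^r\le C(NT)^{-1/2}$.

Insert the bias and variance bounds into (A.9). The complementary event contributes at most $2A/(NT)$ to the risk. ∎

## Appendix B. Proofs of Auxiliary Lemmas

**Proof of Lemma A1.** Take a prime $p\in(kN,2kN]$, and put $Q\equiv(2k+1)p\le6k^2N$. Let $[\,\cdot\,]$ denote the residue in $\{0,\dots,p-1\}$. For $1\le j\le kN$, define

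$$
w_j\equiv Q^k+\sum_{l=1}^k[j^l]\,Q^{l-1}<2Q^k.
$$

Suppose that $\sum_jc_jw_j=0$ with $\sum_j|c_j|\le2k+1$. Each $\sum_jc_j[j^l]$ is less than $Q$ in absolute value. Successive reduction modulo $Q$ shows that all these sums vanish, and then that $\sum_jc_j=0$.

The positive and negative parts of $c$ thus define disjoint multisets of the same size, at most $k$. Their first $k$ power sums agree modulo $p$. Since $p>k$, Newton's identities show that they are the roots of the same polynomial over $\mathbb F_p$. Both must be empty, so $c=0$.

Let $\omega_j$ collect the $m$ digits of $w_j$ in base $\lceil(2Q^k)^{1/m}\rceil$. Any integer relation among the $\omega_j$ implies the same relation among the $w_j$. ∎

**Proof of Lemma A2.** Take $t_l\equiv l$, $p(t)\equiv\prod_l(t-l)$ and $\eta^{-1}\equiv2^{k+2}(k+1)!\,(k+1)^k$. Let $p^*$ be the polynomial part of the Laurent series of $p(t)e^{\eta/t}$. It is monic of degree $k$.

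The absolute coefficients of $p$ sum to $(k+1)!$. On $[0,k+1]$, we therefore have

$$
|p^*(t)-p(t)|\le(e^\eta-1)(k+1)!\,(k+1)^k<2^{-k}.
$$

At $1/2,3/2,\dots,k+1/2$, the values of $p$ alternate in sign and have modulus at least $2^{-k}$. Hence $p^*$ has $k$ roots $t_l^*$ in $(0,k+1)$.

Finally, $t^{-k}p^*(t)=t^{-k}p(t)e^{\eta/t}+O(t^{-k-1})$ as $t\to\infty$. Take logarithms and compare the coefficients of $t^{-1},\dots,t^{-k}$. ∎

**Proof of Lemma A3.** Divide $B$ into $q^m$ equal subcubes, where $q\equiv\lfloor(K_k/2)^{1/m}/(k\ell+1)\rfloor\ge1$. On each, replace $\gamma$ by its Taylor polynomial of degree $\ell$ at the center. Call the result $\gamma+h$. Every coordinate of $h(f)$ is bounded by

$$
\varrho\equiv C\big(krK_k^{-1/m}\big)^\lambda.
$$

Equip $\mathcal V_k$ with $\|\cdot\|_\nu$. Define maps into $L^2(\nu)$ by $Ep\equiv p(\gamma)$ and $\widetilde Ep\equiv p(\gamma+h)$. The first is an isometry. The range of the second consists of piecewise polynomials of degree at most $k\ell$, so its rank is at most $q^m(k\ell+1)^m\le K_k/2$. Summing over an orthonormal basis of its kernel bounds the Hilbert–Schmidt norm from below:

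$$
\|\widetilde E-E\|_{\mathrm{HS}}^2\ge K_k/2. \tag{B.1}
$$

By Taylor's formula, $\widetilde E-E=\sum_{j=1}^kE_j/j!$, where

$$
(E_jp)(f)\equiv\{(h(f)'\nabla)^jp\}(\gamma(f)).
$$

Let $w_s(f)\equiv\sup\{p(\gamma(f))^2:p\in\mathcal V_s,\ \|p\|_\nu\le1\}$. This is the sum of squares of an orthonormal basis of $\mathcal V_s$ at $\gamma(f)$, so $\int w_s\,d\nu=K_s$.

For fixed $f$, the polynomial $(h(f)'\nabla)^jp$ lies in $\mathcal V_{k-j}$ and has norm at most $(\Theta\sqrt D\varrho)^j\|p\|_\nu$. It follows that

$$
\|E_j\|_{\mathrm{HS}}^2=\int\sup_{\|p\|_\nu\le1}(E_jp)(f)^2\,d\nu(f)\le(\Theta^2D\varrho^2)^jK_{k-j}.
$$

For $1\le s\le k\le D/2$, we have $\binom D{s-1}\le(2k/D)\binom Ds$. Hence $K_{k-j}\le(2k/D)^jK_k$, and the powers of $D$ cancel. Summing over $j$ gives

$$
\|\widetilde E-E\|_{\mathrm{HS}}\le\sqrt{K_k}\,\{\exp(\sqrt{2k}\,\Theta\varrho)-1\}.
$$

Together with (B.1), this forces $\sqrt{2k}\,\Theta\varrho\ge\log(1+2^{-1/2})>1/2$. Thus $\Theta^{-2}\le8k\varrho^2$. ∎

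**Proof of Lemma A4.** Suppose the claim is false. For every $R\ge r$, there is then an admissible variable $\xi_R=b'v_{i,1}$ for which the sum is below $1/R$. By uniform sub-Gaussianity, a subsequence converges in law, and with all moments, to a sub-Gaussian $\xi$ of variance at least $1/A$.

Let $\tilde\xi$ be an independent copy of $\xi$. All cumulants of $\xi-\tilde\xi$ of order at least $r$ vanish. Its characteristic function is entire, and is therefore the exponential of a polynomial.

We use two classical results (see Lukacs, 1970). Marcinkiewicz's theorem states that such a characteristic function is normal. Cramér's theorem states that independent summands of a normal variable are normal. Hence $\xi$ is normal and nondegenerate. Its distribution function is continuous, so convergence holds in Kolmogorov distance. The variances converge as well, which contradicts Assumption 4. ∎
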